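\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}\,}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Minimax Shape Estimation in a Semi- and Nonparametric Model with an Unknown Subset of Informative Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a model proposed for mass spectra, $n$ curves share a nonparametric shape and have their own location, scale and noise level. We suppose only that an unknown set of $k$ curves has signal-to-noise ratio at least $\rho\ge1$. The errors are Gaussian, the design is random with density bounded above and below, each curve has a fixed number $T\ge5$ of observations, and the shape has H\"older smoothness $s>1$. We find the minimax squared-error risk for the shape up to constants, for all $n$ outside a window of constant ratio. With $\bar\rho=\min(\rho,k^s)$, the rate for known individual parameters persists up to $n\asymp k\bar\rho^{T-2}$. The slower rate $(k^2\bar\rho^T/n)^{-2s/(2s+1)}$ then holds up to $n\asymp k^2\bar\rho^{T-2-1/s}$. There the risk jumps from order $\bar\rho^{-2}$ to order one, and beyond it no estimator is uniformly consistent.
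\end{abstract}

\section{Introduction}
Consider $n$ curves, each observed at $T$ points according to
\begin{equation}\label{model}
y_{it}=\alpha_i+\beta_i m(x_{it})+\sigma_i\epsilon_{it},\qquad i=1,\ldots,n,\quad t=1,\ldots,T.
\end{equation}
The function $m$ and all the parameters $(\alpha_i,\beta_i,\sigma_i)$ are unknown. This is the model of Ma, Feng, Chen and Ying (2015) for mass spectra, with the noise level constant along each curve. For twice differentiable $m$ and $T\to\infty$, they obtain a mean squared error of order $(nT)^{-4/5}+T^{-1}$. When $n=O(T^{1/4})$ this matches an oracle who knows the individual parameters.

We ask how far agreement with the oracle can extend. The model allows a spectrum to carry little or no signal, and Ma et al.\ point out that an estimated scale near zero can destabilize their method. The oracle can discard such curves. The statistician cannot recognize them by amplitude, since $\sigma_i$ is unknown, and must use their resemblance to a shape that is itself unknown. We therefore call curve $i$ \emph{informative} if $|\beta_i|\ge\rho\sigma_i$, assume that at least $k$ curves are informative, and leave the other parameters unrestricted. We keep $T$ fixed, so that no single curve reveals the shape.

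For Gaussian errors, a random design, $T\ge5$, two derivatives and $1\le\rho\le k^2$, we show that the minimax risk for $m$, modulo location and scale, has order
\begin{equation}\label{three}
\begin{cases}
(k\rho^2)^{-4/5},& n\le\min(k\rho^{T-2},\,c_0k^2\rho^{T-5/2}),\\
(k^2\rho^T/n)^{-4/5},& k\rho^{T-2}\le n\le c_0k^2\rho^{T-5/2},\\
1,& n\ge C_0k^2\rho^{T-5/2}.
\end{cases}
\end{equation}
The first line is the oracle rate. At the end of the second range the risk is still of order $\rho^{-2}$, yet multiplying $n$ by a constant makes it of order one. For $\rho\ge k^2$ the jump occurs at $n\asymp k^{2T-3}$, however small the noise on the informative curves. With five observations per curve, for example, order $n^{1/7}$ very clean curves are necessary and sufficient for consistency.

Several lines of work are related. For shape invariant models, Vimond (2010) obtained efficient estimators from a fixed number of curves, and Bigot and Gendre (2013) studied minimax rates for shifted curves. Rates for principal components of sparsely observed curves go back to Hall, M\"uller and Wang (2006), and Yan and Yao (2026) give minimax rates from sparse to dense designs. Their assumptions of a common noise variance and sub-Gaussian scores do not cover a vanishing fraction of clean curves.

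Our restriction on the parameters is borrowed from the subset-of-signals model of Liang and Yuan (2020). Compton and Valiant (2024) and Diakonikolas et al.\ (2025) found rates for a common mean in that model up to logarithms, and Compton and Schramm (2026) treat linear regression. Their targets are finite dimensional, and the signal has no individual location or scale. The closest antecedent of our threshold is the connect-the-dots problem (Arias-Castro et al., 2005, 2006). There, order $n^{1/(1+s)}$ noiseless points on a H\"older graph can be detected among $n$ uniform points. Our low-noise threshold $k\asymp n^{1/(1+s(T-2))}$ is of the same type. Jumps in risk are also known in discrete planted models; see Mossel et al.\ (2023).

These results do not yield \eqref{three}. Each curve in \eqref{model} links $T$ distant values of $m$ through two free parameters, so the likelihood does not factor over subintervals. Our lower bound rests on an exponential moment for the overlap of two random multiscale shapes, uniformly over their alignments. Our upper bound rests on a score that handles curves of all intermediate qualities at once, with no logarithmic loss.

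\section{Main Results}
We first construct an estimator and then give matching upper and lower bounds. Write $d=T-2$, $\bx_i=(x_{i1},\ldots,x_{iT})$ and $\by_i=(y_{i1},\ldots,y_{iT})$. Functions act on vectors coordinatewise. For $g$ on $[0,1]$ and $j=\lceil s\rceil-1$, let $\|g\|_s$ be the largest of $\|g\|_\infty,\ldots,\|g^{(j)}\|_\infty$ and the $(s-j)$-H\"older constant of $g^{(j)}$. Put
$$\mathcal M=\Big\{m:\ \|m\|_s\le L,\ \int_0^1\Big(m-\int_0^1m\Big)^2\ge1\Big\},\qquad L'=33L^2 .$$

\subsection{A multi-step comparison method}\label{method}
For $p\in\mathbb R^T$, let $[p]$ be the unit vector along $p-\bar p\one$, where $\bar p$ is the average of the coordinates; it is arbitrary if $p$ is constant. It lies on a $d$-dimensional sphere $\mathbb S$, and up to sign it is free of location and scale. The function $\theta(u,u')=(1-\langle u,u'\rangle^2)^{1/2}$ is a metric on $\mathbb S$ modulo sign.

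The method has two tuning constants $0<\delta\le\eta\le1$. With $\nu_0=d-2$, $\nu_1=d-5/4$ and $\phi_\nu(w,u)=\{1+\theta(w,u)^2/\eta^2\}^{-\nu/2}$, define the score
$$\psi(w;u,u')=\phi_{\nu_1}(w,u)-\phi_{\nu_1}(w,u')+\frac{\phi_{\nu_0}(w,u)-\phi_{\nu_0}(w,u')}{\{1+\theta(u,u')/\eta\}^{3/4}} .$$
For a set $I$ of curves, $E\subset[0,1]^T$ and maps $u,u':[0,1]^T\to\mathbb S$, let
$$S_{I,E}(u,u')=\sum_{i\in I}1\{\bx_i\in E\}\,\psi([\by_i];u(\bx_i),u'(\bx_i)).$$
This statistic is antisymmetric in $(u,u')$.

\begin{itemize}
\item[(a)] Assign each curve to $I_1$ or $I_2$ by an independent fair coin.

\item[(b)] Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal M$ in the supremum norm. For $g,g'\in\mathcal N$ put $u_g(\bx)=[g(\bx)]$ and
$$E(g,g')=\{\bx:\ |g(x_1)-g(x_2)|\ge1/4,\ |g'(x_1)-g'(x_2)|\ge1/4\}.$$
The pilot $\tilde m$ maximizes $\min_{g'\in\mathcal N}S_{I_1,E(g,g')}(u_g,u_{g'})$ over $g\in\mathcal N$.

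\item[(c)] For each dyadic interval $J$ with $|J|^s\ge\eta$, fix a maximal $\delta$-separated subset $\mathcal N_J$ of $\{\|\gamma\|_s\le L'\}$ in the supremum norm on $J$. Put
\begin{align*}
E_J&=\{\bx:\ |\tilde m(x_1)-\tilde m(x_2)|\ge1,\ x_3\in J\},\\
v_\gamma(\bx)&=[(\tilde m(x_1),\tilde m(x_2),\gamma(x_3),\tilde m(x_4),\ldots,\tilde m(x_T))].
\end{align*}
Say that $\gamma$ \emph{beats} $\gamma'$ if $S_{I_2,E_J}(v_\gamma,v_{\gamma'})>0$. Say that they are \emph{apart} if $|\gamma-\gamma'|>\eta$ on more than half of $J$.

Proceed from long intervals to short ones. On $[0,1]$ every net point is a candidate. On a shorter $J$, the candidates are the net points within $(2^sB+1)|J|^s$ on $J$ of the function chosen for the parent interval, with $B=B(s,L)$ as in (F2) of the Appendix. Choose a candidate $\hat\gamma_J$ that beats all candidates apart from it, or any candidate if there is none.

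\item[(d)] Let $J$ be the shortest of these intervals containing $x$. The final estimate $\hat m(x)$ is the point of $[\hat\gamma_J(x)-2^sB\eta,\ \hat\gamma_J(x)+2^sB\eta]$ nearest to $\tilde m(x)$.
\end{itemize}

Estimation by robust pairwise tests is due to Le Cam and Birg\'e (see Birg\'e, 1983), and the criterion in (b) has the form used by Baraud, Birg\'e and Sart (2017). Because the score is bounded, our analysis of (b) leaves open large errors on short intervals. Steps (c) and (d) remove them.

\subsection{Minimax Properties}
We work under four conditions.
\begin{itemize}
\item[C1.] $m\in\mathcal M$, where $s>1$ and $L\ge6$.
\item[C2.] $T\ge5$ is fixed. The $x_{it}$ are i.i.d.\ with a density $f$ on $[0,1]$ satisfying $0<f_0\le f\le1/f_0$.
\item[C3.] The $\epsilon_{it}$ are i.i.d.\ $N(0,1)$ and independent of the design. The parameters $\alpha_i,\beta_i\in\mathbb R$ and $\sigma_i>0$ are nonrandom.
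\item[C4.] $|\beta_i|\ge\rho\sigma_i$ for at least $k$ indices $i$, where $1\le k\le n$ and $\rho\ge1$.
\end{itemize}
The variance bound in C1 fixes the units in which C4 is expressed. Condition C4 allows the remaining curves to be blank ($\beta_i=0$), weak or informative in any proportions. Constants $c,C$, and those implied by $\asymp$, are positive and depend only on $s,L,T,f_0$.

Since $m$ is determined only up to location and scale, we use the loss and risk
$$\ell(\hat m,m)=\inf_{a,b}\int_0^1(a+b\hat m-m)^2,\qquad R(n,k,\rho)=\inf_{\hat m}\sup\E\ell(\hat m,m).$$
Estimators may be randomized. The supremum is over $m$ and the individual parameters allowed by C1--C4, with $f$ fixed. Define
$$\bar\rho=\min(\rho,k^s),\qquad \kappa=\min\Big(k,\frac{k^2\bar\rho^{\,d}}{n}\Big),\qquad n_*=k^2\bar\rho^{\,d-1/s}.$$

The first result describes the contribution of one curve to a comparison. Let $\chi(t)=t^2(1+t)^{-3/4}$ and $\chi_r(\theta)=\chi(\min(\theta,r)/\eta)$.

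\begin{lemma}\label{one}
Let $d\ge3$, $v\in\mathbb S$ and $\lambda\ge0$. Let $w$ be the direction of $\lambda v+Z$, where $Z$ is standard normal in the span of $\mathbb S$. Put
$$\tau=(1+\lambda)^{-1},\qquad r=\max(\tau,\eta),\qquad \omega=(\lambda\tau)^2(\eta/r)^d .$$
Then, for all $u,u'\in\mathbb S$,
\begin{align}
\E\psi(w;u,u')&\ge\omega\{c\,\chi_r(\theta(u',v))-C\chi_r(\theta(u,v))\},\label{mean}\\
\E\psi(w;u,u')^2&\le C(\eta/r)^d\min\{1,\theta(u,u')^2/\eta^2\}.\label{second}
\end{align}
\end{lemma}

When $\lambda\ge1$, the same factor $(\eta/r)^d$ governs the mean and the second moment. A curve of intermediate quality therefore contributes enough signal to offset its noise.

\begin{theorem}\label{upper}
Under C1--C4 there is $c_0\in(0,1]$ such that, if $n\le c_0n_*$, the estimator of Section \ref{method} with the tuning \eqref{tuning} satisfies
$$\E\ell(\hat m,m)\le C(\kappa\bar\rho^2)^{-2s/(2s+1)}.$$
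\end{theorem}

This rate cannot be improved.

\begin{theorem}\label{lower}
Under C1--C4, if $n\le n_*$, then $R(n,k,\rho)\ge c(\kappa\bar\rho^2)^{-2s/(2s+1)}$.
\end{theorem}

The range of $n$ cannot be improved either, except by a constant.

\begin{theorem}\label{nothing}
Under C1--C4 there is $C_0$ such that $R(n,k,\rho)\ge c$ whenever $n\ge C_0n_*$.
\end{theorem}

\begin{corollary}\label{oracle}
Assume C1--C4, and let $R_0$ be the minimax risk when all $(\alpha_i,\beta_i,\sigma_i)$ are revealed. Then $R_0\asymp(k\bar\rho^2)^{-2s/(2s+1)}$. If $n\le\min(k\bar\rho^{\,d},c_0n_*)$, then $R\asymp R_0$. If $k\to\infty$ and $n/(k\bar\rho^{\,d})\to\infty$, then $R/R_0\to\infty$.
\end{corollary}

\begin{remark}
We always have $k\bar\rho^{\,d}\le n_*$, and the rate at $n=c_0n_*$ is of order $\bar\rho^{-2}$. The exponents can be read as follows. About $n\bar\rho^{-d}$ blank curves fit a given shape to precision $1/\bar\rho$ by chance. The effective number of curves is thus $k^2/(k+n\bar\rho^{-d})\asymp\kappa$. The jump occurs when $\kappa$ falls below $\bar\rho^{1/s}$, the entropy of $\mathcal M$ at that precision.
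\end{remark}

\begin{remark}\label{reference}
The lower bounds use only $\alpha_i\in[0,1]$, $\beta_i\in\{0\}\cup[1,2]$, $\sigma_i\le2$ and increasing shapes. They remain true if a labelled reference curve with $\alpha=0$ and $\beta=\sigma=1$ is added. Hence they also bound the ordinary integrated squared error under the normalization of Ma et al.\ (2015).
\end{remark}

\section{Discussion}
Under C1--C4, ignorance of the individual parameters costs only a constant factor until $n$ reaches order $k\bar\rho^{T-2}$. At $n_*$ a different obstacle appears. Local perturbations would suggest that consistency survives until $n\asymp k^2\bar\rho^T$, but Theorem \ref{nothing} shows that it is lost earlier, by a factor $\bar\rho^{2+1/s}$.

The results have several limits. The constants depend on $T$, so they do not describe the regime $T\gg n$ of a complete spectrum. We have not treated $T\le4$ or located the jump within $[c_0n_*,C_0n_*]$. The upper bound uses the rotational symmetry of Gaussian errors and knowledge of $k,\rho,s,L,f_0$. The estimator also searches exponentially large nets, and we do not know whether a polynomial-time method can reach $n_*$.

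\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}
We prove Lemma \ref{one}, Theorems \ref{upper}--\ref{nothing}, Corollary \ref{oracle} and Remark \ref{reference}. The following facts are used.

\begin{itemize}
\item[(F1)] For $\delta\le1$, a subset of $\{\|g\|_s\le A\}$ that is $\delta$-separated in the supremum norm has at most $\exp(C_{s,A}\delta^{-1/s})$ elements (Kolmogorov and Tikhomirov, 1959).

\item[(F2)] By Remez's inequality, a polynomial of degree less than $s$ that is bounded by one on half of an interval is bounded by $C_s$ on all of it. Apply this to a Taylor polynomial. There is then $B\ge2L'$ such that, if $\|g\|_s\le2L'$ and $|g|\le2|J|^s$ on half of $J$, then $|g|\le B|J|^s$ on $J$. Similarly, if $\|g\|_s\le2L'$ and $|g|\le C|J|^s$ on $J$, equivalence of norms on polynomials shows that $|J|^{-s}g$, rescaled from $J$ to $[0,1]$, has bounded H\"older norm.

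\item[(F3)] A sum $S$ of independent variables with absolute values at most 2 satisfies $S\ge\E S-(2z\Var S)^{1/2}-3z$ with probability at least $1-e^{-z}$ (Bernstein's inequality).

\item[(F4)] For $p,p'\in\mathbb R^T$, we have $\theta([p],[p'])\le\sqrt2\,|p-p'|/|p_1-p_2|$. If all entries are bounded by $L'$, $p_1=p_1'$, $p_2=p_2'$ and $|p_1-p_2|\ge1/4$, then $|p_3-p_3'|\le C\theta([p],[p'])$.

The first claim holds because $|p-\bar p\one|\ge|p_1-p_2|/\sqrt2$. For the second, write $p'=a\one+bp+e$ with $|e|\le C\theta$. The first two coordinates give $|a|+|b-1|\le C\theta$.
\end{itemize}

\subsection{Proof of Lemma \ref{one}}
\begin{proof}
Integrals over $\mathbb S$ are taken against the uniform probability. The set $\{w:\theta(w,u)\le a\}$ has measure of order $a^d$ for $a\le1$. Splitting at $a=\tau$ gives
\begin{equation}\label{negmom}
\int\theta(w,u)^{-j}g(w)\le C\tau^{-j}\quad\text{if }0<j<d,\ \ 0\le g\le C\tau^{-d},\ \int g\le C .
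\end{equation}

\emph{The density.} All functions involved are even in $w$, so we may symmetrize its law. With $z=\langle w,v\rangle^2$, the resulting density is
$$p_v(w)=e^{-\lambda^2/2}\sum_{j\ge0}b_jz^j,\qquad b_j=\frac{\lambda^{2j}\E|Z|^{2j}}{(2j)!}.$$
Since $(j+1)b_{j+1}=\frac{\lambda^2}2\frac{d+1+2j}{1+2j}b_j$,
\begin{equation}\label{logder}
\lambda^2/2\le\partial_z\log p_v\le(d+1)\lambda^2/2 .
\end{equation}
Integrating from $z$ to 1 and using $\int p_v=1$, we obtain
\begin{equation}\label{dens}
c\tau^{-d}e^{-(d+1)\lambda^2\theta(w,v)^2/2}\le p_v(w)\le C\tau^{-d}e^{-\lambda^2\theta(w,v)^2/2}.
\end{equation}

\emph{The second moment.} Put $\theta_0=\theta(u,u')$ and $a=\min\{\theta(w,u),\theta(w,u')\}$. By the mean value theorem,
$$|\phi_\nu(w,u)-\phi_\nu(w,u')|\le C(1+a/\eta)^{-\nu}\min\{1,\theta_0/(\eta+a)\}.$$
For the term with $\nu_0$, use $\min(1,t)\le t^{3/4}$ when $\theta_0>\eta$. It follows that $|\psi|\le C\min(1,\theta_0/\eta)(1+a/\eta)^{-\nu_1}$. Since $2\nu_1>d$, \eqref{dens} gives $\E(1+a/\eta)^{-2\nu_1}\le\min\{1,C(\eta/\tau)^d\}$. This proves \eqref{second}.

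\emph{Two bounds for the mean.} For $\nu\in\{\nu_0,\nu_1\}$ define
$$D_\nu(u)=\E\{\phi_\nu(w,v)-\phi_\nu(w,u)\},\qquad A_\nu=(\lambda\tau)^2(\eta/r)^\nu r^{-2}.$$
Write $\theta=\theta(u,v)$ and $\theta'=\theta(u',v)$. A bar denotes truncation at $r$, so $\bar\theta=\min(\theta,r)$. We claim that
\begin{equation}\label{LU}
D_\nu(u)\ge cA_\nu\bar\theta^2,\qquad |D_\nu(u')-D_\nu(u)|\le CA_\nu\bar\theta_0\max(\bar\theta,\bar\theta').
\end{equation}
Up to sign, $u=u_t=v\cos t+e\sin t$ for a unit vector $e\perp v$ and $t\in[0,\pi/2]$.

For the first bound, the reflection exchanging $u$ and $v$ gives
$$D_\nu(u)=\frac12\int\{\phi_\nu(w,v)-\phi_\nu(w,u)\}\{p_v(w)-p_u(w)\}.$$
The integrand is nonnegative. Put $w_1=\langle w,v\rangle$ and $w_2=\langle w,e\rangle$, and restrict to $\{w_1>0,\ \theta(w,v)\le\tau/2,\ w_2\le-\tau/4\}$. This set has measure at least $c\tau^d$, and on it
$$\langle w,v\rangle^2-\langle w,u\rangle^2=\theta^2(w_1^2-w_2^2)-2w_1w_2\theta\cos t\ge c\,\theta(\theta+\tau).$$
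Also $p_v\ge c\tau^{-d}$ and $\phi_\nu(w,v)\ge c(\eta/r)^\nu$ there. By \eqref{logder} and the formula for $\phi_\nu$,
$$D_\nu(u)\ge c(\eta/r)^\nu(\lambda\tau)^2\min\Big\{1,\frac{\theta(\theta+\tau)}{\tau^2}\Big\}\min\Big\{1,\frac{\theta(\theta+\tau)}{r^2}\Big\}.$$
The product of the minima is at least $\bar\theta^2/r^2$, both for $\theta\le\tau$ and for $\theta>\tau$.

For the second bound, let $F(t)=\E\phi_\nu(w,u_t)$. This is an even function of $t$ and does not depend on $e$. Rotation invariance gives $F(t-t')=\int\phi_\nu(w,u_t)p_{u_{t'}}(w)$, and hence
$$F''(t)=-\int\partial_t\phi_\nu(w,u_t)\ \partial_{t'}p_{u_{t'}}(w)\big|_{t'=0}.$$
Since $|\partial_t\langle w,u_t\rangle^2|\le2\theta(w,u_t)$,
$$|\partial_t\phi_\nu(w,u_t)|\le C\eta^\nu\theta(w,u_t)^{-\nu-1},\qquad \big|\partial_{t'}p_{u_{t'}}\big|_{t'=0}\le C\lambda^2\tau\,\frac{\theta(w,v)}{\tau}p_v .$$
By \eqref{dens}, both $p_v$ and $\theta(w,v)p_v/\tau$ are admissible in \eqref{negmom}, and $\nu+1<d$. When $\tau\ge\eta/2$ we therefore have
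\begin{equation}\label{Fbounds}
|F''|\le CA_\nu,\qquad\text{and, if }\lambda\ge1,\quad |F'|\le CA_\nu r,\quad 0\le F\le CA_\nu r^2 .
\end{equation}
When $\tau<\eta/2$, we have $r=\eta$ and $A_\nu\ge1/(4\eta^2)$. Then \eqref{Fbounds} follows from $|\partial_t^j\phi_\nu|\le C\eta^{-j}$, $j=0,1,2$.

As $F'(0)=0$, and $r\ge1/2$ when $\lambda<1$, we get $|F'(t)|\le CA_\nu\min(t,r)$ on $[0,\pi/2]$ in all cases. This gives the second bound in \eqref{LU} if $\theta_0\le2r$. Otherwise $\lambda>1$ and $\max(\theta,\theta')>r$, and the bound on $F$ gives it.

\emph{Conclusion.} The weighted sum of the $A_\nu$ that corresponds to $\psi$ is
$$W=A_{\nu_1}+(1+\theta_0/\eta)^{-3/4}A_{\nu_0}\asymp\omega\eta^{-2}(1+\bar\theta_0/\eta)^{-3/4}.$$
If $\bar\theta\le c_1\bar\theta'$ for a small constant $c_1$, then $\bar\theta_0\asymp\bar\theta'$, and \eqref{LU} gives
$$\E\psi\ge W(c\bar\theta'^2-C\bar\theta^2)\ge c\,\omega\chi_r(\theta').$$
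Otherwise $\bar\theta',\bar\theta_0\le C\bar\theta$. Since $t(1+t)^{-3/4}$ is increasing, $|\E\psi|\le CW\bar\theta_0\bar\theta\le C\omega\chi_r(\theta)$. In this case also $\chi_r(\theta')\le C\chi_r(\theta)$. Thus \eqref{mean} holds in both cases.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
For a large constant $A$, take $c_0=A^{-1-sd}$ and
\begin{equation}\label{tuning}
\eta=\min(1,A^s/\bar\rho),\qquad\kappa_\eta=\min\{k,k^2/(n\eta^d)\},\qquad\delta=(\eta^2/\kappa_\eta)^{s/(2s+1)}.
\end{equation}
If $n\le c_0n_*$, then $k^2\eta^{1/s-d}/n\ge A^2$. Also $k\eta^{1/s}\ge A$: use $\bar\rho\le k^s$ if $\eta<1$, and $k\ge k^2/n$ if $\eta=1$. Therefore
\begin{equation}\label{zeta}
\zeta:=\delta^2/\eta^2=\delta^{-1/s}/\kappa_\eta\le A^{-2s/(2s+1)} .
\end{equation}
The constants below do not depend on $A$, so we may take $\zeta$ as small as needed. It suffices to bound the risk by $C\delta^2$.

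Let $r_i,\omega_i$ be the quantities in Lemma \ref{one} at $\lambda=|\beta_i|/\sigma_i$. Then $\omega_i\le1$, and $\omega_i\ge1/4$ for informative curves. Given $\pi_i\in[0,1]$, define
$$\Omega=\sum_i\pi_i\omega_i,\qquad\Psi=\frac1\Omega\sum_i\pi_i\omega_i\chi_{r_i},\qquad\Delta_E(u)=\int_E\Psi\{\theta(u(\bx),[m(\bx)])\}\,d\bx .$$
The function $\Psi$ is nondecreasing and satisfies
\begin{equation}\label{Psi}
\tfrac12\min(1,t^2/\eta^2)\le\Psi(t)\le t^2/\eta^2,\qquad\Psi(at)\le a^2\Psi(t)\quad(a\ge1).
\end{equation}
In particular $\Psi(t_1+\cdots+t_j)\le j^2\sum_l\Psi(t_l)$.

\begin{lemma}\label{test}
Let $I$ contain each $i$ with probability $\pi_i$, independently over $i$ and of the data. Suppose that $\Omega\ge k/16$ and that $|m(x_1)-m(x_2)|\ge1/(32L)$ on $E$. For nonrandom $E,u,u'$ and $z>0$, with probability at least $1-e^{-z}$,
$$\Omega^{-1}S_{I,E}(u,u')\ge c\Delta_E(u')-C\Delta_E(u)-Cz/\kappa_\eta .$$
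\end{lemma}
\begin{proof}
Given $\bx_i\in E$, Lemma \ref{one} applies to $[\by_i]$ with $v=\pm[m(\bx_i)]$ and $\lambda\asymp|\beta_i|/\sigma_i$. Its $r$ and $\omega$ are within constant factors of $r_i$ and $\omega_i$. Considering separately $|\beta_i|\ge\sigma_i$ and $|\beta_i|<\sigma_i$, we have $(\eta/r_i)^d\le4\omega_i+(2\eta)^d$. With $V=\Omega+n\eta^d$, C2 and \eqref{Psi} therefore give
$$\E S\ge\Omega\{c\Delta_E(u')-C\Delta_E(u)\},\qquad\Var S\le CV\{\Delta_E(u)+\Delta_E(u')\}.$$
The deviation in (F3) is at most $(c/2)\Omega\{\Delta_E(u)+\Delta_E(u')\}+CzV/\Omega$. Finally, $V/\Omega^2\le C/\kappa_\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
\emph{The pilot.} Take $\pi_i=1/2$, and write $\Omega_1,\Psi_1$ for the resulting quantities. Choose $g_0\in\mathcal N$ within $\delta\le1/16$ of $m$. On $E=E(g_0,g)$ we have $|m(x_1)-m(x_2)|\ge1/8$, so $\Delta_E(u_{g_0})\le C\zeta$ by (F4). Apply Lemma \ref{test} with $z=\log|\mathcal N|+\delta^{-1/s}$. By (F1) and \eqref{zeta}, with probability at least $1-\exp(-\delta^{-1/s})$,
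\begin{equation}\label{pilot}
\Omega_1^{-1}S_{I_1,E(g_0,g)}(u_{g_0},u_g)\ge c\Delta_{E(g_0,g)}(u_g)-C\zeta\quad\text{for all }g\in\mathcal N .
\end{equation}
On this event the criterion in (b) is at least $-C\Omega_1\zeta$ at $g_0$, and hence at $\tilde m$. By antisymmetry, the left side of \eqref{pilot} is at most $C\zeta$ at $g=\tilde m$. Thus $\Delta_{E(g_0,\tilde m)}(u_{\tilde m})\le C\zeta$.

For any $g,g'\in\mathcal M$, some pair of points has both a $g$-gap and a $g'$-gap of at least $1/2$. Indeed, both functions have oscillation at least 2, so we can choose $p,q$ with $|g(p)-g(q)|\ge2$. If $|g'(p)-g'(q)|<1/2$, choose $x$ with $|g'(x)-g'(p)|\ge1$; then $(x,p)$ or $(x,q)$ works. The functions are $L$-Lipschitz, so $E(g,g')$ has measure at least $c$.

By Fubini's theorem, there is thus a pair $(x_1,x_2)$ allowed in $E(g_0,\tilde m)$ for which the integral over $x_3,\ldots,x_T$ in $\Delta_{E(g_0,\tilde m)}(u_{\tilde m})$ is at most $C\zeta$. Let $\mu=a+bm$ agree with $\tilde m$ at these two points. Then $1/(8L)\le|b|\le16L$ and $\|\mu\|_s\le L'$. By (F4),
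\begin{equation}\label{truncated}
\int_0^1\Psi_1(|\tilde m-\mu|)\le C\zeta .
\end{equation}
Both functions are $L'$-Lipschitz, so $\|\tilde m-\mu\|_\infty\le1/4$ when $\zeta$ is small.

\emph{The second half.} Put $\Omega_0=\sum_i\omega_i\ge k/4$. By Hoeffding's inequality, $\sum_{i\in I_2}\omega_i\ge\Omega_0/4$ with probability at least $1-e^{-k/32}$. Since $k\ge\delta^{-1/s}$ and $\ell\le L^2$, failure of this event or of \eqref{pilot} contributes at most $C\delta^2$ to the risk.

Condition on the split and on the curves in $I_1$, and suppose that both events hold. We now use Lemma \ref{test} with $\pi_i=1\{i\in I_2\}$. The corresponding function satisfies $\Psi_2\le4\Psi_1$, so \eqref{truncated} holds for it too. On $E_J$ we have $|\mu(x_1)-\mu(x_2)|\ge1/2$, which gives the gap required by the lemma.

Choose $\gamma_J\in\mathcal N_J$ within $\delta$ of $\mu$ on $J$. By (F4), \eqref{Psi} and \eqref{truncated},
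$$\Delta_{E_J}(v_{\gamma_J})\le C\zeta|J|.$$
The pairs $(x_1,x_2)$ allowed in $E_J$ have measure at least $c$. If $\gamma$ is apart from $\gamma_J$, (F4) therefore gives $\theta(v_\gamma,v_{\gamma_J})\ge c\eta$ on a subset of $E_J$ of measure $c|J|$. For small $\zeta$ it follows that $\Delta_{E_J}(v_\gamma)\ge c|J|$. By Lemma \ref{test}, $\gamma_J$ beats $\gamma$ with probability at least $1-\exp(-c\kappa_\eta|J|)$.

Put $B'=2^{s+1}B+1$. Call $J$ \emph{bad} if $\gamma_J$ fails to beat some $\gamma\in\mathcal N_J$ that is apart from it and within $B'|J|^s$ of $\mu$ on $J$. By (F1) and (F2), the number of such $\gamma$ is at most $\exp(C|J|\delta^{-1/s})=\exp(C\zeta\kappa_\eta|J|)$. Hence
\begin{equation}\label{bad}
P(J\text{ is bad})\le\exp(-c\kappa_\eta|J|).
\end{equation}

Suppose that $J=[0,1]$, or that the choice for its parent is within $B(2|J|)^s$ of $\mu$ on $J$. Then $\gamma_J$ is a candidate, and all candidates are within $B'|J|^s$ of $\mu$ on $J$. If $J$ is not bad, $\gamma_J$ qualifies in step (c). Two qualifying candidates cannot be apart, by antisymmetry. So $|\hat\gamma_J-\mu|\le\eta+\delta\le2|J|^s$ on half of $J$, and (F2) gives $|\hat\gamma_J-\mu|\le B|J|^s$ on $J$.

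If no interval containing $x$ is bad, induction shows that the interval in step (d) contains $\mu(x)$. In that case
$$|\hat m(x)-\mu(x)|\le\min\{|\tilde m(x)-\mu(x)|,\ 2^{s+1}B\eta\}.$$
Otherwise let $J$ be the longest bad interval containing $x$. Its chosen function has error at most $B'|J|^s$, and the later changes are bounded by a geometric series. Thus $|\hat m(x)-\mu(x)|\le C|J|^s$. Combining \eqref{Psi}, \eqref{truncated} and \eqref{bad},
$$\E\int_0^1(\hat m-\mu)^2\le C\eta^2\zeta+C\sum_{j\ge0}2^{-2js}e^{-c\kappa_\eta2^{-j}}\le C\delta^2+C\kappa_\eta^{-2s}\le C\delta^2 .$$
The result follows from $\ell(\hat m,m)\le b^{-2}\int(\hat m-\mu)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{prior}
Both lower bounds use shapes with $\|m-m_0\|_s\le1/4$, where $m_0(x)=5x$. These belong to $\mathcal M$ and have slope at least 4.

As in the subset-of-signals literature, we draw the individual parameters at random. Put $\pi=\min(1,8k/n)$. Independently over $i$, with probability $\pi$ let $(\alpha_i,\beta_i)$ be uniform on $\mathcal R=[0,1]\times[1,2]$ and $\sigma_i=1/\rho$. Otherwise let $(\alpha_i,\beta_i,\sigma_i)=(0,0,2)$. By Chebyshev's inequality, C4 fails with probability at most $1/6$.

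From now on $\eta\in(0,1]$ denotes a noise level. Let $q$ and $N_\mu$ be the $N(0,4I_T)$ and $N(\mu,\eta^2I_T)$ densities, and put
$$p_m(\by\mid\bx)=\int_{\mathcal R}N_{a\one+bm(\bx)}(\by)\,da\,db .$$
For bounded $\mu$, the inequality $|\by|^2\le2|\by-\mu|^2+2|\mu|^2$ gives
\begin{equation}\label{ratio}
N_\mu(\by)/q(\by)\le C\eta^{-T}e^{-|\by-\mu|^2/(4\eta^2)}\le C\eta^{-T}\prod_te^{-|y_t-\mu_t|/\eta}.
\end{equation}
A linear change of variables gives
\begin{equation}\label{twopoint}
\int_{\mathbb R^2}\prod_{t=1}^2e^{-|y_t-a-bm(x_t)|/\eta}\,da\,db=\frac{4\eta^2}{|m(x_1)-m(x_2)|}\le\frac{\eta^2}{|x_1-x_2|}.
\end{equation}
Hence $p_m/q\le C\eta^{-d}/w(\bx)$, where $w(\bx)=\max_tx_t-\min_tx_t$. Also $\E\{1/w(\bx)\mid x_t\}\le C$, because $P\{w(\bx)\le a\mid x_t\}\le Ca^{T-1}$.

Finally, $\ell(\hat m,m)$ is the variance of $m$ times the squared sine of the $L^2$ angle between the centered functions. The sine is taken to be one if $\hat m$ is constant, and it satisfies the triangle inequality.

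\begin{proof}[Proof of Theorem \ref{lower}]
Take $\eta=1/\rho$. Let $\varphi\neq0$ be smooth, supported in $(0,1)$ and orthogonal to linear functions. For an integer $K$ and a small $c_1$, put
$$m_\xi(x)=5x+c_1K^{-s}\sum_{l=0}^{K-1}\xi_l\varphi(Kx-l),\qquad\xi\in\{-1,1\}^K .$$
After centering, these functions have equal norms and positive inner products. The sine of the angle between two of them is therefore at least $c\|m_\xi-m_{\xi'}\|_2$. If $m_{\hat\xi}$ makes the smallest angle with $\hat m$, it follows that
$$\ell(\hat m,m_\xi)\ge c\,c_1^2K^{-2s-1}\#\{l:\hat\xi_l\ne\xi_l\}.$$
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that the maximal expected number of errors is at least $K(1-v)/2$ if the laws at neighboring vertices are within $v$ in total variation. Conditioning the prior on C4 moves each law by at most $1/6$. We thus get $R\ge cK^{-2s}$ once the unconditioned laws at neighboring vertices have $H^2\le1/9$, where $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

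Let $m,m'$ be neighbors. Given $\bx$, one curve has density $\bar p_m=(1-\pi)q+\pi p_m$. Convexity gives
\begin{equation}\label{convex}
H^2(\bar p_m,\bar p_{m'})\le\pi H^2(p_m,p_{m'}),\qquad H^2(p_m,p_{m'})\le\rho^2\sum_t(m-m')^2(x_t).
\end{equation}
If $\pi\le1/2$, we also have
$$H^2(\bar p_m,\bar p_{m'})\le\pi^2\int\frac{(p_m-p_{m'})^2}{2q}\le\frac{C\pi^2\rho^d}{w(\bx)}H^2(p_m,p_{m'}).$$
If $\pi>1/2$, then $n<16k$. In either case, averaging over $\bx$ and summing over curves bounds $H^2$ for the whole sample by
$$Cc_1^2\min(k,k^2\rho^d/n)\,\rho^2K^{-2s-1}.$$
For $\rho\le k^s$, take $K=\lceil(\kappa\rho^2)^{1/(2s+1)}\rceil$ and $c_1$ small. Since $n\le n_*$ implies $\kappa\ge1$, this proves the result.

For $\rho>k^s$, the assumption $n\le n_*$ gives $\kappa=k$, and the claimed rate is $k^{-2s}$. The densities $p_m,p_{m'}$ coincide unless a design point lies in one interval of length $1/K$. The first inequality in \eqref{convex} then bounds $H^2$ for the sample by $Ck/K$. Take $K$ to be a large multiple of $k$.
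\end{proof}

\subsection{Proof of Theorem \ref{nothing}}
We use the truncated second moment method; see Ingster and Suslina (2003). Retain the notation of Section \ref{prior}. Set $\eta=1/\rho$ if $\rho\le2k^s$ and $\eta=k^{-s}$ otherwise, so that $\bar\rho\le1/\eta\le2\bar\rho$.

Put $K=\eta^{-1/s}$ and $K_j=2^{-j}K$, and let $j_*$ be the largest integer with $2^{5j_*/2}\le K$. Now let $\varphi$ be smooth, supported in $[-1,2]$ and equal to one on $[0,1]$. Let $\Pi$ be the law of
$$m(x)=5x+c_2\xi\cos(2\pi_0x)+c_2\sum_{j=0}^{j_*}2^j\eta\sum_{l=0}^{\lceil K_j\rceil-1}\xi_{jl}\varphi(K_jx-l),$$
where $\pi_0=3.14\ldots$ and all coefficients are independent and uniform on $[-1,1]$. Level $j$ has H\"older norm at most $Cc_22^{-j(s-1)}$. We can therefore fix $c_2$ so that $\|m-m_0\|_s\le1/8$. Define the overlap
$$\Gamma(m,m')=\E_{\bx}\int\frac{p_m(\by\mid\bx)\,p_{m'}(\by\mid\bx)}{q(\by)}\,d\by .$$

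\begin{lemma}\label{overlap}
For independent $m,m'\sim\Pi$, we have $\E\exp\{c\,\eta^{d-1/s}\Gamma(m,m')\}\le C$.
\end{lemma}
\begin{proof}
For $z=(a,b,a',b')\in\mathcal R^2$ put
$$e_z(x)=\exp\{-|a+bm(x)-a'-b'm'(x)|/\eta\},\qquad U=\sup_z\int_0^1e_z\le1 .$$
Integrating \eqref{ratio} against $N_{\mu'}$ gives $\int N_\mu N_{\mu'}/q\le C\eta^{-T}\prod_te^{-|\mu_t-\mu_t'|/\eta}$. Thus
$$\Gamma\le C\eta^{-T}\int_{\mathcal R^2}\int_{[0,1]^T}\prod_te_z(x_t)\,d\bx\,dz .$$
At the cost of a factor $T^2$, suppose that $x_1$ is the smallest coordinate and $x_2$ the largest. Each of the other $d$ coordinates contributes at most $\min(U,x_2-x_1)$. Then integrate over $(a,b)$ by \eqref{twopoint}. Since $d\ge3$,
\begin{equation}\label{GU}
\Gamma\le C\eta^{-d}\int_0^1\frac{\min(U,t)^d}{t}\,dt\le C\eta^{-d}U^{5/2}.
\end{equation}

To bound the tail of $U$, fix $m'$, $z$ and $0\le j\le j_*$. Let $X_l\in[0,1]$ be $K_j$ times the integral of $e_z$ over $[l/K_j,(l+1)/K_j]\cap[0,1]$. Condition on all coefficients of $m$ except the $\xi_{jl}$ with $l$ even. On an even cell, $m$ is then a fixed function plus the constant $c_22^j\eta\,\xi_{jl}$. The even $X_l$ are thus independent, with means at most $2^{-j}/c_2$ because $b\ge1$.

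There are at most $2K_j$ cells, and $e^t\le1+2t$ on $[0,1]$. Hence
$$\E\exp\Big(\sum_{l\text{ even}}X_l\Big)\le\exp(4K_j2^{-j}/c_2).$$
The same holds for odd cells. By Markov's inequality, $P(\int e_z>C2^{-j})\le2\exp(-K4^{-j})$.

Changing each coordinate of $z$ by at most $\eta$ changes $e_z$ by a bounded factor. A union bound over a grid of $C\eta^{-4}=CK^{4s}$ points gives, for some $C_1\ge1$,
$$P(U>C_12^{-j})\le CK^{4s}\exp(-K4^{-j}),\qquad0\le j\le j_* .$$
Choose $t_0$ with $t_0(2C_1)^{5/2}=1/2$. If $U\le C_12^{-j_*}$, then $t_0KU^{5/2}\le1/2$. If $C_12^{-j}<U\le2C_12^{-j}$, then $t_0KU^{5/2}\le K4^{-j}/2$. Since $K4^{-j}\ge K^{1/5}$ for $j\le j_*$,
$$\E\exp(t_0KU^{5/2})\le e^{1/2}+Cj_*K^{4s}\exp(-K^{1/5}/2)\le C .$$
Together with \eqref{GU}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nothing}]
We take $C_0\ge16$, so $\pi=8k/n$. Let $\delta_0\le1/8$ be a small constant, to be chosen below. The true shape will be $m+h$, where $m\sim\Pi$ and $h$ is independent of $m$ with $\|h\|_s\le\delta_0$. Let $\mathcal I$ be the random set of informative curves.

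For $I\subset\mathcal I$, let $p_{m,I}$ be the joint density of $(\by_i)_{i\in I}$ given $m$, $\mathcal I$ and the design. We first construct $h$ and an event $G$, determined by $\mathcal I$ and the design, such that $P(G)\ge5/6$ and, on $G$,
\begin{equation}\label{dominate}
p_{m,I}\le\prod_{i\in I}\{C_2\,p_m(\by_i\mid\bx_i)\}\quad\text{for every }I\subset\mathcal I .
\end{equation}
The constant $C_2$ may depend on $\delta_0$. If $\rho\le2k^s$, take $h=0$, $C_2=1$ and $G$ the sure event.

\emph{The case $\rho>2k^s$.} Here small variations of the shape play the role of noise. For a large integer constant $M$, put
$$h(x)=c_3\eta\sum_{l=0}^{Mk-1}\xi_l'\varphi(Mkx-l).$$
The $\xi_l'$ are independent and uniform on $[-1,1]$, and $c_3=c_3(M,\delta_0)$ makes $\|h\|_s\le\delta_0$. Call two distinct design points \emph{close} if they are within $2/(Mk)$. Let $G$ be the event that every nonempty $I\subset\mathcal I$ contains a curve with at most one point close to another design point of $I$.

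If $G$ fails, there is a set in which every curve has two such points. Move from a point to a close one, leave that curve through a different such point, and continue until a curve repeats. This gives a cycle of $j\ge1$ distinct informative curves joined by $j$ close pairs. Entry and exit points differ on all but possibly one of these curves, and they differ if $j=1$. The pairs therefore form a forest on the design points, so a prescribed collection of them is close with probability at most $\{C/(Mk)\}^j$. For large $M$,
$$P(G^c)\le\sum_{j\ge1}(n\pi T^2)^j\{C/(Mk)\}^j\le1/6 .$$

On $G$, choose a curve $i\in I$ with $T-1$ points close to no other point of $I$. The coefficient $\xi_l'$ of the cell containing one of these points affects no other observation in $I$. Condition on everything except these $T-1$ coefficients and $\alpha_i$, and write $b=\beta_i$. Then $\by_i$ is an affine function of these $T$ variables, with Jacobian $(bc_3\eta)^{T-1}$. Its density is at most $C\eta^{1-T}$ and vanishes unless
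$$|\by_i-a\one-bm(\bx_i)-\epsilon_i/\rho|\le C\eta$$
for some $a\in[0,1]$. After enlarging $C$, this inequality then holds for a set of $a\in[0,1]$ of length at least $\eta$. Since $1/\rho\le\eta/2$, it implies $|\by_i-a\one-bm(\bx_i)|^2/(2\eta^2)\le C+|\epsilon_i|^2/4$. The conditional density is thus at most
$$Ce^{|\epsilon_i|^2/4}\int_0^1N_{a\one+bm(\bx_i)}(\by_i)\,da .$$
Average over $\beta_i$ and $\epsilon_i$, which are independent of the other responses. The density of $\by_i$ given the other responses in $I$ is then at most $C_2p_m$. Removing $i$ and repeating proves \eqref{dominate}.

\emph{The second moment.} Let $Q$ be the law of the data when all curves are blank. Let $\Lambda_m$ be the density with respect to $Q$ of the measure $P(\text{data}\in\cdot\,,\ G\mid m)$. Expand $\E_Q\Lambda_m\Lambda_{m'}$ over two independent informative sets $\mathcal I,\mathcal I'$. Responses outside $I=\mathcal I\cap\mathcal I'$ integrate out, leaving $\int p_{m,I}\,p_{m',I}/\prod_{i\in I}q(\by_i)$. Apply \eqref{dominate}, drop the indicators of $G$, and average over the design. Since $|I|$ is binomial with parameters $n$ and $\pi^2$,
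$$\E_Q\Lambda_m\Lambda_{m'}\le\E\{C_2^2\Gamma(m,m')\}^{|I|}\le\exp\{64C_2^2(k^2/n)\Gamma(m,m')\}.$$
If $C_0$ is large enough in terms of $C_2$, Lemma \ref{overlap} now gives
\begin{equation}\label{sm}
\iint(\E_Q\Lambda_m\Lambda_{m'})^2\,d\Pi(m)\,d\Pi(m')\le C,
\end{equation}
where $C$ does not depend on $\delta_0$.

\emph{The risk.} Write $m\approx m'$ if $m$ is within $4L\delta_0$ in $L^2$ of the span of $1$ and $m'$. If some function has loss at most $4\delta_0^2$ for both $m$ and $m'$, the triangle inequality for the sine gives $m\approx m'$. Every function in that span is monotone, and $\cos(2\pi_0x)$ has positive $L^2$ distance from the set of monotone functions. Given $m'$ and all coefficients of $m$ except $\xi$, the event $m\approx m'$ thus confines $\xi$ to an interval of length $C\delta_0$. So $(\Pi\times\Pi)(m\approx m')\le C\delta_0$.

Fix an estimator and condition on its randomization. Two applications of the Cauchy--Schwarz inequality, with \eqref{sm}, give
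\begin{align*}
P\{\ell(\hat m,m)\le4\delta_0^2,\ G\}&=\E_Q\int1\{\ell(\hat m,m)\le4\delta_0^2\}\Lambda_m\,d\Pi(m)\\
&\le\Big(\iint_{m\approx m'}\E_Q\Lambda_m\Lambda_{m'}\,d\Pi\,d\Pi\Big)^{1/2}\le C\delta_0^{1/4}.
\end{align*}
Choose $\delta_0$ so that this is at most $1/6$, and then fix $c_3$, $C_2$ and $C_0$. With probability at least $1/2$, C4 holds and $\ell(\hat m,m)>4\delta_0^2$. On that event $\ell(\hat m,m+h)>\delta_0^2$. Hence $R\ge\delta_0^2/2$.
\end{proof}

\subsection{Proof of Corollary \ref{oracle} and Remark \ref{reference}}
\begin{proof}
The oracle can keep $k$ informative curves and apply Theorem \ref{upper} with $n=k$, provided $k\ge1/c_0$. For smaller $k$ the asserted rate is of order one. For the lower bound on $R_0$, the bounds on $H^2$ obtained from \eqref{convex} remain valid when the individual parameters are observed. The proof of Theorem \ref{lower} therefore applies with $\kappa$ replaced by $k$.

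The second assertion follows from Theorem \ref{upper}. For the third, $R$ is nondecreasing in $n$, since simulated blank curves can be appended to a sample. Theorem \ref{lower} thus gives $R/R_0\ge c\{n/(k\bar\rho^{\,d})\}^{2s/(2s+1)}$ for $n\le C_0n_*$. For larger $n$, Theorem \ref{nothing} gives $R/R_0\ge ck^{2s/(2s+1)}$.

A reference curve as in Remark \ref{reference} adds at most $Cc_1^2K^{-2s-1}$ to $H^2$ in the proof of Theorem \ref{lower}. By \eqref{ratio} with $\eta=1$, its conditional density is at most $Cq$ for every shape. It therefore multiplies the bound $C\delta_0^{1/4}$ in the proof of Theorem \ref{nothing} by a constant. Both proofs go through with smaller $c_1$ and $\delta_0$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arias-Castro, E., Donoho, D. L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. \emph{Ann. Statist.} 34, 326--349.
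\item Arias-Castro, E., Donoho, D. L., Huo, X. and Tovey, C. A. (2005). Connect the dots: how many random points can a regular curve pass through? \emph{Adv. Appl. Probab.} 37, 571--603.
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207, 425--517.
\item Bigot, J. and Gendre, X. (2013). Minimax properties of Fr\'echet means of discretely sampled curves. arXiv:1210.0771.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. arXiv:2312.02417.
\item Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). Entangled mean estimation in high-dimensions. arXiv:2501.05425.
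\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in the subset-of-signals model. arXiv:2007.05557.
\item Ma, W., Feng, Y., Chen, K. and Ying, Z. (2015). Functional and parametric estimation in a semi- and nonparametric model with application to mass-spectrometry data. \emph{Int. J. Biostat.}, doi:10.1515/ijb-2014-0066; arXiv:1305.1385.
\item Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.
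\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. arXiv:1010.0796.
\item Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\end{list}
\end{document}
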